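# The two-way capacity of a quantum Hadamard channel, and limits on feedback in its dynamic capacity region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic capacity region of a Hadamard channel has a single-letter description when all communication flows from sender to receiver. We ask how far interaction can improve it. For every finite-dimensional Hadamard channel, we prove that adaptive protocols with free two-way classical communication cannot generate entanglement or secret key faster than the maximal coherent information. At any higher rate the fidelity decays exponentially. We then show that free classical feedback leaves the dynamic capacity region unchanged in the half-space where no net classical communication is generated. The whole region is unchanged if the channel has a classical environment, or if the channel uses are made in parallel and only classical communication follows them. The remaining adaptive case stays open. Finally, we give a qubit-input Hadamard channel whose two-way capacity is exactly one half, while the single-letter Rains and relative entropy bounds are strictly larger.

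## 1 Introduction

A basic task in quantum Shannon theory is to find the rates at which many uses of a noisy channel can be exchanged for noiseless resources. The dynamic capacity region records these rates for classical bits, qubits and ebits together. Wilde and Hsieh reduced its computation to a two-parameter formula $D_{\lambda,\mu}$ and evaluated the region for two classes of channels [1]. One class consists of the Hadamard channels, whose complementary channels break entanglement [2, 3]. The other consists of the erasure channels.

The protocols in Ref. [1] never let the receiver answer, so feedback is a natural route to higher rates. For the erasure channel it works at once: reporting the erased positions raises the rate of entanglement generation from $\max\{0,1-2\epsilon\}$ to $1-\epsilon$ [4].

For Hadamard channels the effect of interaction has, to our knowledge, been known only in special cases. The main ones are dephasing channels and the quantum-limited amplifier, where a single-letter relative entropy bound happens to equal the coherent information [5–8]. General converse bounds for adaptive protocols also exist [9–11], but they had not been shown to be tight on the Hadamard class.

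This work has two aims. The first is to determine the two-way quantum and secret-key capacities of every finite-dimensional Hadamard channel. Both equal the unassisted quantum capacity, with an exponential strong converse. The second is to carry this limit over to the dynamic capacity region. Every bound given by $D_{\lambda,0}$ survives adaptive feedback, and the region does not change where the net classical rate is nonpositive. When that rate is positive, we prove that the region is unchanged only under one of the two restrictions named in the abstract.

The new ingredient is Lemma 1. If we project the output and the environment of a block of Hadamard channels onto suitable subspaces, then the resulting map lies below an entanglement-breaking map. The size of that map is governed by the coherent information, uniformly over all inputs.

The other ingredients are borrowed. Christandl and Müller-Hermes showed that such a domination bounds adaptive protocols [10]. Passing to many parallel copies of an adaptive step is the idea behind the chain rules in Refs. [11, 12]. Our subspaces come from the universal symmetric state [13, 14]. The entropy accounting for feedback follows Bowen [15] and Ding *et al.* [16]; see Ref. [17] for recent related bounds on classical communication.

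Section 2 collects notation and known facts, and Section 3 defines the protocols. Section 4 states the results, and Section 5 proves the two main lemmas. Sections 6 and 7 give the converse proofs for two-way protocols and for feedback protocols. Section 8 treats examples, and we close with open problems.

## 2 Definitions and notation

All systems are finite-dimensional and logarithms are base two. We write $I(A\rangle B)=H(B)-H(AB)$ for the coherent information and $H_\alpha(\rho)=\frac{1}{1-\alpha}\log\operatorname{Tr}\rho^\alpha$ for the Rényi entropy.

The Alicki-Fannes inequality [18] states that the coherent informations of two states at trace distance $\epsilon\le1$ differ by at most $4\epsilon\log|A|+2h(\epsilon)$, where $h$ is the binary entropy. A bound of the same form holds for the mutual information.

Let $\mathcal N^{A'\to B}$ be a channel with isometric extension $V^{A'\to BE}$ and complementary channel $\mathcal N^c$. For $0<s<1$, define

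$$
\begin{aligned}
I_c(\rho,\mathcal N)&\equiv H(\mathcal N(\rho))-H(\mathcal N^c(\rho)),\qquad
Q^{(1)}(\mathcal N)\equiv\max_\rho I_c(\rho,\mathcal N),\\
Q_s(\mathcal N)&\equiv\max_\rho\big[H_{1-s}(\mathcal N(\rho))-H_{1/(1-s)}(\mathcal N^c(\rho))\big].
\end{aligned}
$$

The last bracket is continuous in $\rho$ and decreases to $I_c(\rho,\mathcal N)$ as $s\downarrow0$. Dini's theorem therefore gives $Q_s\to Q^{(1)}$.

The channel is *Hadamard* if $\mathcal N^c$ is entanglement breaking. In that case $\mathcal N^c$ has rank-one Kraus operators $|\phi_z\rangle\langle v_z|$ [19], with $\|\phi_z\|=1$ and $v_z\neq0$. Uniqueness of isometric extensions gives

$$
V=\sum_z|u_z\rangle^B\otimes|\phi_z\rangle^E\langle v_z|,\qquad
\sum_z|u_z\rangle\langle u_z|\le I,\qquad
\mathcal N^c(\rho)=\sum_z\langle v_z|\rho|v_z\rangle\,|\phi_z\rangle\langle\phi_z|. \tag{1}
$$

Identity channels are Hadamard, and so are tensor products of Hadamard channels.

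We say that a channel has a *classical environment* if it has the form $\rho\mapsto\sum_l|l\rangle\langle l|\otimes K_l\rho K_l^\dagger$. Its complement is then a measurement, so it is Hadamard. Noiseless qubit and bit channels are of this form, as is the phase erasure channel [4] after relabeling its output.

Consider a state $\sigma^{XAB}=\sum_xp(x)|x\rangle\langle x|\otimes\mathcal N(\varphi_x^{AA'})$ with each $\varphi_x$ pure. Theorem 1 of Ref. [1] shows that the dynamic capacity region $\mathcal C_{\rm CQE}(\mathcal N)$ is closed and contains every triple with

$$
\begin{aligned}
C+2Q&\le I(AX;B)_\sigma,\\
Q+E&\le I(A\rangle BX)_\sigma,\\
C+Q+E&\le I(X;B)_\sigma+I(A\rangle BX)_\sigma .
\end{aligned}\tag{2}
$$

It also contains $1/n$ times every such triple for $\mathcal N^{\otimes n}$. The dynamic capacity formula $D_{\lambda,\mu}(\mathcal N)$ is the maximum over $\sigma$ of the three right-hand sides, summed with weights $1,\lambda,\mu$.

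Let $\mathsf A$ and $\mathsf B$ denote all of Alice's and all of Bob's systems. A positive operator on $\mathsf{AB}$ is *separable* if it is a sum of tensor products of positive operators. For $W\ge0$, define

$$
m(W)\equiv\min\{\operatorname{Tr}S: S\ge W,\ S\text{ separable}\}.
$$

For a state, $\log m$ is the max-relative entropy of entanglement [10]. A *separable channel* has product Kraus operators. Such channels include all finite-round local operations with two-way classical communication (LOCC), and they cannot increase $m$.

A separable $S$ obeys $S\le I\otimes S^{\mathsf B}$. If a state $\rho$ satisfies $\rho\le S$, operator monotonicity of the logarithm gives
$$-H(\mathsf{AB})_\rho\le\operatorname{Tr}\rho^{\mathsf B}\log S^{\mathsf B}\le-H(\mathsf B)_\rho+\log\operatorname{Tr}S.$$
We thus have the known bound [20]

$$
I(\mathsf A\rangle\mathsf B)_\rho\le\log m(\rho). \tag{3}
$$

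A *test of size $K$* is a projector $T$ on $\mathsf{AB}$ such that, for all $k$ and all separable $S$,

$$
\operatorname{Tr}T^{\otimes k}S\le K^{-k}\operatorname{Tr}S. \tag{4}
$$

The projector onto a maximally entangled state of Schmidt rank $K$ is one example. A privacy test for a key with $K$ values is another, because separable states pass it with probability at most $1/K$ and its tensor powers are again privacy tests [8, 21].

Finally, let $\omega=\int\rho^{\otimes k}d\rho$ on $A'^k$, where $d\rho$ is the Hilbert-Schmidt probability measure, and let $c_k=(k+1)^{|A'|^2}$. Every permutation-invariant state is at most $c_k\omega$ [13]. In particular, $\omega$ has full rank. If $G\ge0$ commutes with permutations, we can apply this fact to the normalized projector onto its top eigenspace and obtain

$$
\|G\|\le c_k\operatorname{Tr}G\omega . \tag{5}
$$

## 3 The information processing tasks

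A *two-way protocol* over channels $\mathcal N_1,\dots,\mathcal N_n$ starts from a separable state. Alice sends one system to Bob through each channel in turn. Arbitrary separable channels act before, between and after these transmissions. We write $\rho_j$ for the reduced state of the $j$th channel input and $\omega'$ for the final state on $\mathsf{AB}$.

The capacities $Q_\leftrightarrow(\mathcal N)$ and $P_\leftrightarrow(\mathcal N)$ are the largest rates at which LOCC-assisted protocols generate ebits and secret key with fidelity tending to one. A key agreement protocol with fidelity $F$ can be converted into a two-way protocol, over the same channels, whose output passes a privacy test with probability at least $F$ [8, 21]. Both tasks therefore amount to passing a test.

A *feedback protocol* has the same beginning and end as the catalytic protocol of Ref. [1]. Initially:

- Alice holds a copy of a uniform message $M$ of $n\bar C$ bits.
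- She holds $n\bar Q$ qubits that are maximally entangled with a reference $R$.
- She shares $n\tilde E$ ebits with Bob.

Nobody acts on $M$ or $R$. The parties carry out a fixed finite sequence of steps, each of one of the following kinds:

1. Alice applies a local channel.
2. Bob applies a local instrument, keeps the outcome, and sends a copy of it to Alice for free.
3. Alice sends systems through $\mathcal N$, using it $n$ times in total.
4. Alice sends noiseless qubits or bits, $n\tilde Q$ and $n\tilde C$ of them in total.

At the end Alice holds $S_A$, consisting of $n\bar E$ qubits, and Bob holds $\hat MB_1S_B$. The error is the trace distance of the final state from
$$\overline\Phi^{M\hat M}\otimes\Phi^{RB_1}\otimes\Phi^{S_AS_B},$$
where $\overline\Phi$ is maximally correlated and $\Phi$ is maximally entangled. The net rates are $(C,Q,E)=(\bar C-\tilde C,\bar Q-\tilde Q,\bar E-\tilde E)$.

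**Definition 1 (Feedback-assisted dynamic capacity region).** The region $\mathcal C^{\rm fb}_{\rm CQE}(\mathcal N)$ is the closure of the set of limits of net rates along sequences of feedback protocols with $n\to\infty$, vanishing error, and bounded gross rates $\bar C,\tilde C,\bar Q,\tilde Q,\bar E,\tilde E$.

Bounded gross rates are also implicit in the converse of Ref. [1]. Since the parties may ignore the feedback, $\mathcal C_{\rm CQE}\subseteq\mathcal C^{\rm fb}_{\rm CQE}$.

## 4 The capacity theorems

**Theorem 1 (Two-way converse).** *Every two-way protocol over Hadamard channels $\mathcal N_1,\dots,\mathcal N_n$ satisfies*

$$
I(\mathsf A\rangle\mathsf B)_{\omega'}\le\sum_{j=1}^nI_c(\rho_j,\mathcal N_j). \tag{6}
$$

*For every test $T$ of size $K$ and every $s\in(0,1)$, it also satisfies*

$$
\log\operatorname{Tr}T\omega'\le-\frac{s}{2+s}\Big(\log K-\sum_{j=1}^nQ_s(\mathcal N_j)\Big). \tag{7}
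$$

**Corollary 1.** *A Hadamard channel has*
$$Q_\leftrightarrow(\mathcal N)=P_\leftrightarrow(\mathcal N)=Q^{(1)}(\mathcal N).$$
*At any fixed larger rate, the fidelity of entanglement or key generation decays exponentially in $n$.*

*Proof.* The rate $Q^{(1)}$ is achievable without assistance [22], and an ebit yields a bit of key. If $\log K\ge nr$ with $r>Q^{(1)}$, choose $s$ with $Q_s<r$ and apply (7). ∎

Theorem 1 also extends Rains' result on maximally correlated states [5].

**Corollary 2.** *Let $\theta^{ABE}$ be pure with $\theta^{AE}$ separable. The two-way distillable entanglement of $\theta^{AB}$ equals $I(A\rangle B)_\theta$.*

*Proof.* Write $|\theta\rangle=(I\otimes V)|\psi\rangle^{AA'}$, where $V$ is an isometry and $\psi^{A'}$ has full rank. Separability of $\theta^{AE}$ means that $V$ defines a Hadamard channel. A distillation protocol is a two-way protocol over this channel with all inputs equal to $\psi^{A'}$. The converse follows from (6) and the Alicki-Fannes inequality, and the hashing protocol attains it [23]. ∎

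**Theorem 2 (Dynamic capacity with feedback).** *Let $\mathcal N$ be a Hadamard channel.*

*(a) Every $(C,Q,E)\in\mathcal C^{\rm fb}_{\rm CQE}(\mathcal N)$ satisfies*

$$
\big(C,\,Q,\,E-\max\{C,0\}\big)\in\mathcal C_{\rm CQE}(\mathcal N),\qquad
(C+2Q)+\lambda(Q+E)\le D_{\lambda,0}(\mathcal N)\quad\text{for all }\lambda\ge0 .
$$

*In particular, the two regions coincide in the half-space $C\le0$.*

*(b) If $\mathcal N$ has a classical environment, then $\mathcal C^{\rm fb}_{\rm CQE}(\mathcal N)=\mathcal C_{\rm CQE}(\mathcal N)$.*

*(c) Restrict to feedback protocols that make all $n$ uses of $\mathcal N$ in one step and send no noiseless qubit after that step. These protocols achieve exactly $\mathcal C_{\rm CQE}(\mathcal N)$.*

The direct parts of Theorem 2 follow from Ref. [1], whose protocols obey the restriction in (c). We prove the converse parts in two stages:

1. We bound the growth of $m$ under a truncated block of Hadamard channels, and apply this bound to many parallel copies of a protocol. This gives Theorem 1.
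2. We combine Theorem 1 with the chain rule and data processing. This gives Theorem 2.

## 5 Truncated Hadamard channels

Fix a Hadamard channel and a block length $k$. Let $\omega^B=\mathcal N^{\otimes k}(\omega)$ and $\omega^E=(\mathcal N^c)^{\otimes k}(\omega)$.

**Lemma 1.** *Let $\Pi^B$ be a projector on $B^k$ that commutes with permutations, and let $\Pi^E$ be a projector on $E^k$. Define*
$$\tilde V=(\Pi^B\otimes\Pi^E)V^{\otimes k},\qquad\tilde{\mathcal N}(\cdot)=\operatorname{Tr}_{E^k}\tilde V(\cdot)\tilde V^\dagger .$$
*Every $W\ge0$ on $\mathsf AA'^k\mathsf B$ satisfies*

$$
m\big(\tilde{\mathcal N}(W)\big)\le c_k\,\operatorname{Tr}\Pi^B\;\big\|\Pi^E\omega^E\Pi^E\big\|\;m(W). \tag{8}
$$

*The cut is $\mathsf A:B^k\mathsf B$ on the left and $\mathsf AA'^k:\mathsf B$ on the right.*

*Proof.* The isometry $V^{\otimes k}$ has the form (1), with $z$ now a string of length $k$. Put $p_z=\langle v_z|\omega|v_z\rangle>0$. For an orthonormal basis $\{|i\rangle\}$ of $E^k$, define

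$$
L_z=p_z^{-1/2}\,\Pi^B|u_z\rangle\langle v_z|,\qquad
\gamma_{iz}=p_z^{1/2}\langle i|\Pi^E|\phi_z\rangle .
$$

The Kraus operators of $\tilde{\mathcal N}$ are $\sum_z\gamma_{iz}L_z$. By (1), the matrix $\gamma$ obeys $\gamma\gamma^\dagger=\Pi^E\omega^E\Pi^E$.

For any vectors $\xi$ and $\eta$, which may include the systems $\mathsf A$ and $\mathsf B$, we have

$$
\sum_i\Big|\sum_z\gamma_{iz}\langle\eta|L_z|\xi\rangle\Big|^2\le\|\gamma\|^2\sum_z|\langle\eta|L_z|\xi\rangle|^2 .
$$

Hence, for every $S\ge0$,

$$
\tilde{\mathcal N}(S)\le\mathcal M(S)\equiv\|\gamma\|^2\sum_zL_zSL_z^\dagger .
$$

Now choose a separable $S\ge W$ with $\operatorname{Tr}S=m(W)$. Each $L_z$ has rank at most one. It therefore maps a product vector across $\mathsf AA'^k:\mathsf B$ to a product vector across $\mathsf A:B^k\mathsf B$. So $\mathcal M(S)$ is separable and dominates $\tilde{\mathcal N}(W)$.

It remains to bound the trace of $\mathcal M(S)$. This trace equals $\|\gamma\|^2\operatorname{Tr}GS$, where

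$$
G=\sum_z\frac{\langle u_z|\Pi^B|u_z\rangle}{p_z}\,|v_z\rangle\langle v_z| .
$$

The coefficients do not change when we permute the string $z$, so $G$ commutes with permutations. Thus

$$
\|G\|\le c_k\operatorname{Tr}G\omega=c_k\sum_z\langle u_z|\Pi^B|u_z\rangle\le c_k\operatorname{Tr}\Pi^B .
$$

The first inequality is (5). The equality uses the definition of $p_z$, and the last inequality uses (1). This proves (8). ∎

We now choose the projectors. For integers $x,y\ge0$, let $P_x$ project onto the eigenvalues of $\omega^B$ in $(2^{-x-1},2^{-x}]$. Define $P'_y$ in the same way from $\omega^E$. These projectors commute with permutations, and

$$
\operatorname{Tr}P_x\le2^{x+1},\qquad\operatorname{Tr}P'_y\le2^{y+1},\qquad\|P'_y\omega^EP'_y\|\le2^{-y}. \tag{9}
$$

If $\pi$ is the maximally mixed input, then $\omega^B\ge\mathcal N(\pi)^{\otimes k}/c_k$, and the two sides have the same support. The nonzero eigenvalues of $\omega^B$ are therefore at least $2^{-O(k)}$, and likewise for $\omega^E$. So only $O(k)$ of these projectors are nonzero.

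Since $\omega$ has full rank,

$$
V^{\otimes k}=\sum_{x,y}V_{xy},\qquad V_{xy}\equiv(P_x\otimes P'_y)V^{\otimes k}. \tag{10}
$$

**Lemma 2.** *Let $0<s<1$, $\tau=\mathcal N(\rho)$ and $\tau'=\mathcal N^c(\rho)$, where $\rho$ is any input state. Then*

$$
\operatorname{Tr}P_x\tau^{\otimes k}\le c_k\,2^{-s(x-kH_{1-s}(\tau))},\qquad
\operatorname{Tr}P'_y\tau'^{\otimes k}\le2\cdot2^{-s(kH_{1/(1-s)}(\tau')-y)}. \tag{11}
$$

*Furthermore,*

$$
\|V_{xy}\|^2\le2c_k^2\;2^{-\frac s2(x-y-kQ_s(\mathcal N))}. \tag{12}
$$

*Proof.* Taking inverses on the support, we have

$$
\operatorname{Tr}P_x\tau^{\otimes k}\le2^{-sx}\operatorname{Tr}(\omega^B)^{-s}\tau^{\otimes k}\le2^{-sx}c_k^s\big(\operatorname{Tr}\tau^{1-s}\big)^k .
$$

The first inequality follows from the definition of $P_x$. The second uses $\tau^{\otimes k}\le c_k\omega^B$ and the fact that $t\mapsto(t+\eta)^{-s}$ is operator decreasing, with $\eta\downarrow0$. This is the first bound in (11).

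The second bound follows from (9) and Hölder's inequality:
$$\operatorname{Tr}P'_y\tau'^{\otimes k}\le(\operatorname{Tr}P'_y)^s\,\|\tau'\|_{1/(1-s)}^k .$$

The projectors $P_x$ and $P'_y$ act on different systems. Hence $\operatorname{Tr}V_{xy}^\dagger V_{xy}\rho^{\otimes k}$ is at most each of the two probabilities in (11), and so at most their geometric mean. This gives

$$
\operatorname{Tr}V_{xy}^\dagger V_{xy}\rho^{\otimes k}\le\sqrt{2c_k}\;2^{-\frac s2(x-y-kQ_s(\mathcal N))}.
$$

The operator $V_{xy}^\dagger V_{xy}$ commutes with permutations. Integrating over $\rho$ and applying (5) proves (12). ∎

## 6 Converse proof for two-way protocols

Fix a protocol and run $k$ independent copies of it in parallel. The number $n$ stays fixed while $k\to\infty$, and $\operatorname{poly}(k)$ may depend on the protocol.

The parallel protocol uses $\mathcal N_j^{\otimes k}$ in round $j$, on the input $\rho_j^{\otimes k}$. Its initial state and its intermediate channels are separable. We purify the initial state and dilate every channel, so that the final state $\omega'^{\otimes k}$ is a marginal of a unit vector $|\Psi\rangle$.

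We first prove (6). Fix $\delta>0$, and let $\tau_j=\mathcal N_j(\rho_j)$ and $\tau'_j=\mathcal N_j^c(\rho_j)$. Using the projectors of Section 5 for the channel $\mathcal N_j$, define

$$
\Pi_j^B=\sum_{x\le k(H(\tau_j)+\delta)}P_x,\qquad
\Pi_j^E=\sum_{y\ge k(H(\tau'_j)-\delta)}P'_y .
$$

Their definitions give

$$
\operatorname{Tr}\Pi_j^B\le2^{k(H(\tau_j)+\delta)+1},\qquad
\|\Pi_j^E\omega^E\Pi_j^E\|\le2^{-k(H(\tau'_j)-\delta)} .
$$

Choose $s$ so small that the Rényi entropies in (11) are within $\delta/2$ of the von Neumann entropies. Then (11) shows that $\Pi_j^B\otimes\Pi_j^E$ accepts the true output of round $j$ with probability tending to one.

Insert these projectors after every round, and call the resulting subnormalized final state $\tilde\omega_k$. Insert them one at a time, starting from the last round. Each insertion acts on the true state of its round and is followed only by contractions, so it changes the final vector by $o(1)$. Hence
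$$\|\tilde\omega_k-\omega'^{\otimes k}\|_1\to0 .$$

Let $\hat\omega_k=\tilde\omega_k/\operatorname{Tr}\tilde\omega_k$, and consider the following chain of inequalities:

$$
\begin{aligned}
k\,I(\mathsf A\rangle\mathsf B)_{\omega'}
&\le I(\mathsf A^k\rangle\mathsf B^k)_{\hat\omega_k}+o(k)\\
&\le\log m(\tilde\omega_k)+o(k)\\
&\le k\sum_j\big(I_c(\rho_j,\mathcal N_j)+2\delta\big)+o(k).
\end{aligned}
$$

The first inequality is Alicki-Fannes. The second follows from (3) and $\operatorname{Tr}\tilde\omega_k\to1$. For the third, $m$ starts at one, does not grow under separable channels, and obeys Lemma 1 in each round. Dividing by $k$ and letting $k\to\infty$ and then $\delta\to0$ proves (6).

We now prove (7). Expanding every round by (10) gives $|\Psi\rangle=\sum_t|\Psi_t\rangle$, where $t=(x_1,y_1,\dots,x_n,y_n)$ takes $\operatorname{poly}(k)$ values. Put
$$\Delta_t=\sum_j(x_j-y_j),\qquad q=\sum_jQ_s(\mathcal N_j).$$

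We have two bounds on each term:

$$
\begin{aligned}
\|T^{\otimes k}\Psi_t\|^2&\le\|\Psi_t\|^2\le\operatorname{poly}(k)\,2^{-\frac s2(\Delta_t-kq)},\\
\|T^{\otimes k}\Psi_t\|^2&\le K^{-k}\,m\big(\Psi_t^{\mathsf A^k\mathsf B^k}\big)\le\operatorname{poly}(k)\,2^{\Delta_t-k\log K}.
\end{aligned}
$$

The first line multiplies the operator norm bounds (12) of the $n$ rounds. The second line uses (4), and then Lemma 1 with (9) in each round.

Take the geometric mean of the two bounds with weights $2/(2+s)$ and $s/(2+s)$. The quantity $\Delta_t$ cancels, and the triangle inequality gives

$$
(\operatorname{Tr}T\omega')^k=\|T^{\otimes k}\Psi\|^2
\le\Big(\sum_t\|T^{\otimes k}\Psi_t\|\Big)^2
\le\operatorname{poly}(k)\,2^{-\frac{s}{2+s}k(\log K-q)} .
$$

Taking $k$th roots and letting $k\to\infty$ proves (7), and with it Theorem 1. ∎

## 7 Catalytic converse proof with feedback

Let $\mathsf B$ denote everything that Bob holds at a given time. For any feedback protocol, the Alicki-Fannes inequality gives

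$$
\begin{aligned}
I(MR;\hat MB_1)&\ge n(\bar C+2\bar Q)-n\delta',\\
I(RS_A\rangle B_1S_B)&\ge n(\bar Q+\bar E)-n\delta',\\
I(M;\hat M)+I(RS_A\rangle B_1S_B)&\ge n(\bar C+\bar Q+\bar E)-n\delta' .
\end{aligned}\tag{13}
$$

Here $\delta'$ vanishes with the error, because the gross rates are bounded.

### 7.1 General adaptive protocols

The quantity $I(MR;\mathsf B)$ starts at zero, and steps of kinds 1 and 2 cannot increase it. If a channel use delivers $B$ to Bob, the increase is

$$
I(MR;B|\mathsf B)\le I(MR\mathsf B;B)\le I(A;B), \tag{14}
$$

where $A$ purifies the channel input. The first inequality follows from the chain rule and the second from data processing. A noiseless qubit therefore adds at most two, and a noiseless bit at most one.

Next, count $M$ and $R$ among Alice's systems and create the initial ebits with noiseless qubit channels. The protocol then becomes a two-way protocol over $n$ copies of $\mathcal N$ and $n(\tilde Q+\tilde E)$ noiseless qubit channels. All of these channels are Hadamard. Writing $\rho_j$ for the inputs to $\mathcal N$, we obtain from (6)

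$$
I(RS_A\rangle B_1S_B)\le\sum_jI_c(\rho_j,\mathcal N)+n(\tilde Q+\tilde E).
$$

Let $\sigma$ be the state in which $X=j$ is uniform and $\varphi_j$ purifies $\rho_j$. The above bounds, (13), and $I(A;B|X)\le I(AX;B)$ give

$$
C+2Q\le I(AX;B)_\sigma+\delta',\qquad Q+E\le I(A\rangle BX)_\sigma+\delta' .
$$

Their weighted sum is at most $D_{\lambda,0}(\mathcal N)+(1+\lambda)\delta'$. Since $I(X;B)_\sigma\ge0$, the triple
$$(C-\delta',\;Q,\;E-\max\{C,0\}-\delta')$$
satisfies all three inequalities in (2). Taking limits proves part (a).

### 7.2 Conditionally pure protocols

We prove parts (b) and (c) together. Let the parties dilate their local operations and keep the extra systems, so that each outcome of an instrument has a single Kraus operator. Whenever a channel with a classical environment is used, let Bob send its label $l$ back to Alice. Neither change affects the error or the rates.

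Let $Y$ be the classical transcript so far, of which $\mathsf B$ contains a copy, and put $X=MY$. Given $X$, the joint state of $R$, Alice and Bob is pure. This holds throughout the protocol in case (b), and until the uses of $\mathcal N$ in case (c).

We follow three quantities:

$$
u=I(MR;\mathsf B),\qquad v=H(\mathsf B|X),\qquad w=I(M;\mathsf B)+v .
$$

Initially $u=0$ and $v=w=n\tilde E$. Alice's local steps change none of them. Bob's instruments cannot increase the mutual informations, by data processing. They cannot increase $v$ either, because $v$ is the average entropy of Alice's side including $R$, and entropy is concave.

Consider a use of a channel with a classical environment. Let $A$ consist of all quantum systems other than the input, so that $XAB$ is in a state of the form used in (2). The label $l$ joins the transcript and $H(E|X)=H(l|X)$. The new value of $v$ is therefore

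$$
v'=H(\mathsf BB|X)-H(E|X), \tag{15}
$$

where $X$ refers to the transcript before the use. The three increments satisfy

$$
\begin{aligned}
u'-u&\le I(AX;B),\\
v'-v&=H(B|\mathsf BX)-H(E|X)\le I(A\rangle BX),\\
w'-w&=H(B|\mathsf B)-H(E|X)\le I(X;B)+I(A\rangle BX).
\end{aligned}\tag{16}
$$

The first line follows as in (14). The equality in the third line uses
$$I(M;\mathsf BB)-I(M;\mathsf B)=H(B|\mathsf B)-H(B|\mathsf BX),$$
which holds because $\mathsf B$ contains $Y$. The last two inequalities hold because conditioning does not increase entropy and $H(E|X)=H(AB|X)$.

The right-hand sides of (16) are at most $(2,1,1)$ for a noiseless qubit and at most $(1,0,1)$ for a noiseless bit.

In case (b), the bounds (16) cover every use of $\mathcal N$. At the end of the protocol, data processing gives
$$I(RS_A\rangle B_1S_B)\le I(RS_A\rangle\mathsf BX)\le v .$$
The final values of $u,v,w$ thus bound the three left-hand sides of (13).

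Sum the increments and combine the $n$ ensembles into one, adding the index of the channel use to $X$. The resulting quantities in (2) are at least the averages of those for the individual uses. So the net rates satisfy (2) up to $\delta'$, which proves (b).

In case (c), the step $\mathcal N^{\otimes n}$ need not preserve conditional purity. For this step we *define* $v'$ by (15), with $B^n$ and $E^n$ in place of $B$ and $E$, and put $w'=I(M;\mathsf BB^n)+v'$. The calculation in (16) is unchanged.

Fix a value $x$ of $X$. Alice could produce the state after this step by preparing the pure state before it and sending $\mathsf BA'^n$ through the Hadamard channel $\mathrm{id}\otimes\mathcal N^{\otimes n}$. The rest of the protocol is LOCC. Therefore

$$
\begin{aligned}
I(RS_A\rangle B_1S_B)&\le\sum_xp(x)\,I(RS_A\rangle B_1S_B)_x\\
&\le\sum_xp(x)\big[H(\mathsf BB^n)_x-H(E^n)_x\big]=v' .
\end{aligned}
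$$

The first inequality is convexity of coherent information, and the second is (6).

Each later forward bit raises $I(MR;\mathsf B)$ and $I(M;\mathsf B)$ by at most one. Together with (13), this shows that $n(C,Q,E)$ satisfies (2) for $\mathcal N^{\otimes n}$ up to $n\delta'$. This proves (c), and with it Theorem 2. ∎

## 8 The two-way capacity of a random shift channel

The following example shows that the single-letter relative entropy bounds cannot yield Corollary 1. Let $\mathcal S$ embed a qubit in a qutrit and shift it with probability one half:

$$
V|j\rangle=\tfrac1{\sqrt2}\big(|j\rangle^B|0\rangle^E+|j+1\rangle^B|1\rangle^E\big),\qquad j\in\{0,1\}.
$$

Projecting $B$ onto a Fourier basis vector turns $V$ into a rank-one operator, so $\mathcal S$ is Hadamard.

The Rains relative entropy of a state $\theta$ is the minimum of $D(\theta\|\sigma)$ over $\sigma\ge0$ with $\|\sigma^{T_A}\|_1\le1$, where $D$ is the relative entropy and $T_A$ is the partial transpose. Maximizing over channel inputs gives the Rains information [6]. The channel's relative entropy of entanglement [7, 8] is at least as large.

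**Theorem 3.** *We have $Q_\leftrightarrow(\mathcal S)=P_\leftrightarrow(\mathcal S)=1/2$, while the Rains information of $\mathcal S$ is strictly larger than $1/2$.*

*Proof.* Hadamard channels are degradable, so their coherent information is concave in the input [24]. For $\mathcal S$ it is also invariant under bit flips and phase flips of the input. The maximally mixed input is therefore optimal, and
$$Q^{(1)}(\mathcal S)=H\big(\tfrac14,\tfrac12,\tfrac14\big)-1=\tfrac12 .$$
Corollary 1 gives the first claim.

A maximally entangled input produces

$$
\theta=\tfrac12(\psi_0+\psi_1),\qquad|\psi_e\rangle=\tfrac1{\sqrt2}\big(|0,e\rangle+|1,1+e\rangle\big),\qquad\theta^B=\operatorname{diag}\big(\tfrac14,\tfrac12,\tfrac14\big).
$$

Let $\sigma$ attain the Rains minimum, and put $\tau=\operatorname{Tr}_A|\sigma^{T_A}|$, so that $\operatorname{Tr}\tau\le1$. The maps $Z\mapsto I\operatorname{Tr}Z\pm Z^T$ are completely positive. Applying them to the positive and negative parts of $\sigma^{T_A}$ gives $\sigma\le I\otimes\tau$. Hence

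$$
D(\theta\|\sigma)\ge D(\theta\|I\otimes\tau)=\tfrac12+D(\theta^B\|\tau)\ge\tfrac12 .
$$

Suppose that equality holds throughout. Then $\tau=\theta^B$, and the integral representation of the logarithm gives

$$
\int_0^\infty\operatorname{Tr}\theta\big[(\sigma+t)^{-1}-(I\otimes\theta^B+t)^{-1}\big]\,dt=0 .
$$

The operator in brackets is positive, so it annihilates $|\psi_0\rangle$ and $|\psi_1\rangle$ for every $t>0$. By uniqueness of partial fractions, these vectors have the same spectral components for $\sigma$ as for $I\otimes\theta^B$.

It follows that $|0,0\rangle$ and $|1,2\rangle$ are eigenvectors of $\sigma$ with eigenvalue $1/4$, and that $|1,1\rangle$ and $|0,1\rangle$ are eigenvectors with eigenvalue $1/2$. Then $\operatorname{Tr}\sigma\ge3/2$, which contradicts $\|\sigma^{T_A}\|_1\le1$. ∎

The Hadamard assumption in our theorems cannot be weakened to degradability. The qubit erasure channel with $0<\epsilon\le1/2$ is degradable, and its one-way region obeys $Q+E\le1-2\epsilon$ [1, 4]. One report of the erased positions, sent after the last use, achieves the triple $(0,0,1-\epsilon)$. So Corollary 1 and parts (a) and (c) of Theorem 2 all fail for this channel.

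## 9 Conclusion

Two-way classical communication does not raise the quantum or secret-key capacity of any finite-dimensional Hadamard channel. Feedback also does not enlarge the dynamic capacity region when no net classical communication is generated. The two classes of channels solved in Ref. [1] thus respond to interaction in opposite ways.

We have not determined the whole feedback-assisted region. The missing case has $C>0$, a nonclassical environment, and channel uses that are interleaved with feedback or followed by noiseless qubits. It includes the curved trade-off of the qubit dephasing channel. Our proof of the third inequality in (2) needs a conditionally pure state before each use, and such protocols do not provide one. It would be interesting to learn whether $D_{\lambda,\mu}$ with $\mu>0$ remains a converse bound there.

A second question is whether Lemma 1 has an analogue for infinite-dimensional Hadamard channels under an energy constraint.
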